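\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title{A short proof of the convexity theorem behind optimal contours for Chebyshev expansion coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev coefficients of a function analytic near $[-1,1]$ are integrals over Bernstein ellipses, and the conditioning of these integrals is governed by the mean modulus of the function on the ellipse. Wang and Huybrechs based their choice of contour on a version of Hardy's convexity theorem: for a nonconstant function, this mean is continuously differentiable and increasing, and its logarithm is convex in the logarithm of the radius. We give a short, self-contained proof. Between the ellipses that pass through zeros, Parseval's identity shows that the mean is a Laurent series in the radius with nonnegative coefficients. Convexity and monotonicity, both in strict form, then follow from one line of algebra and the continuity of the derivative. The maximum principle, the three circles theorem and subharmonic functions are not needed. We also deduce the characterization of the optimal radius.
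\end{abstract}

{\bf Keywords:} Chebyshev coefficients, condition number, Hardy's convexity theorem, Parseval's identity.

\vspace{0.05in}

{\bf AMS classifications:} 30A10, 42C10, 65E05.

\section{Introduction}\label{sec:introduction}

A Chebyshev coefficient of an analytic function can be computed by integrating over any Bernstein ellipse inside which the function is analytic. All these contours give the same value in exact arithmetic, but they differ greatly in their sensitivity to rounding errors. Wang and Huybrechs \cite{wang2014} studied how to select the best one, following the work of Bornemann \cite{bornemann2011} on Taylor coefficients. Their theory rests on one theorem about the mean modulus of the function \cite[Thm.~3.3]{wang2014}, and the purpose of this paper is to simplify its proof. We first recall the existing proofs and the earlier uses of the device on which ours is built.

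\subsection{Proofs of Hardy's convexity theorem}

The Joukowski map turns the theorem into a statement about means over circles in an annulus, which in substance is due to Hardy \cite{hardy1915}. Three approaches are classical. Hardy worked with differential identities for conjugate functions, and passed over the circles containing zeros by proving that the derivative of the mean is continuous. The second approach removes the absolute value by means of unimodular weights, and applies the maximum principle and the three circles theorem to the resulting auxiliary function; see \cite[III.310]{polya1972}, and Taylor \cite{taylor1950} for a Banach space version with strict monotonicity. The third is the theory of subharmonic functions of F.~Riesz \cite{riesz1926}; see also \cite[Ch.~1]{duren1970}. In the last two approaches, differentiability and strictness each call for an additional argument.

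The proof in \cite{wang2014} obtains weak monotonicity by the second approach. For differentiability and convexity it refers to \cite{hardy1915}.

\subsection{Square roots and Parseval's identity}

If $g=q^2$ with $q$ analytic, then the mean of $|g|$ is the mean square of $q$, which Parseval's identity evaluates. Hardy \cite{hardy1915} already remarked that his theorem is evident when $g$ has a single-valued square root in the whole disc. Osserman and Schiffer \cite{osserman1975} used square roots and Laurent series of zero-free functions on an annulus to prove a convexity property of lengths of curves on minimal surfaces. The logarithmic convexity of a series with nonnegative coefficients is also standard; see, for example, \cite[\S5]{burckel2008}.

None of these ingredients is new, and neither is crossing the zeros by continuity of the derivative. Our observation, which we have not seen elsewhere, is that together they make Hardy's evident case suffice for the whole theorem. Doubling the period removes the branching of the square root. The zeros then cost nothing further, since continuity of the derivative is one of the assertions to be proved in any case.

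\subsection{Main results and outline of this paper}

Let $f$ be nonconstant and analytic inside the Bernstein ellipse of radius $R>1$, and let
\begin{equation}\label{eq:M}
M(\rho)=\frac1\pi\int_0^{2\pi}\left|f\left(\tfrac12(\rho e^{i\theta}+\rho^{-1}e^{-i\theta})\right)\right|d\theta,\qquad 1\le\rho<R.
\end{equation}
On every open interval of radii whose ellipses contain no zero of $f$, we show that
\[
M(\rho)=\sum_{k=-\infty}^{\infty}p_k\rho^k,\qquad p_k\ge0,
\]
with coefficients that depend on the interval. This formula takes the place of the differential identities, auxiliary functions and harmonic majorants of the earlier proofs. It gives the strict convexity of $\log M$ in $\log\rho$, and strict monotonicity follows by symmetry.

In \S\ref{sec:coefficients} we fix the notation and relate $M$ to the condition number. The theorem is stated and proved in full in \S\ref{sec:main}. In \S\ref{sec:radius} we deduce the results on the optimal radius \cite[Thms.~3.6 and 3.7]{wang2014}, and \S\ref{sec:examples} contains two examples. A brief summary follows in \S\ref{sec:conclusion}.

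\section{Chebyshev coefficients as contour integrals}\label{sec:coefficients}

Let $1<R\le\infty$ and $J=(-\log R,\log R)$. The function $\cosh w$ maps the line $\Re w=\log\rho$ onto the Bernstein ellipse $\mathcal E_\rho$, and the strip $\Re w\in J$ onto the interior $\mathcal D_R$ of $\mathcal E_R$, where $\mathcal D_\infty=\mathbb C$. For $f$ analytic in $\mathcal D_R$ we put
\begin{equation}\label{eq:hm}
h(w)=f(\cosh w),\qquad m(t)=\frac1\pi\int_0^{2\pi}|h(t+i\theta)|\,d\theta,\quad t\in J.
\end{equation}
Then $M(\rho)=m(\log\rho)$. Since $h$ is even and has period $2\pi i$, the function $m$ is even.

We use Laurent's theorem in the following form: a function that is analytic in a vertical strip and has period $iP$ is the sum of a locally uniformly convergent series $\sum_{k\in\mathbb Z}c_ke^{2\pi kw/P}$. The Chebyshev coefficients of $f$ are
\[
a_n=\frac1\pi\int_0^{2\pi}f(\cos\theta)\cos(n\theta)\,d\theta,\qquad n\ge0,
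\]
so the expansion of $h$, read off on the imaginary axis, is $\frac12\sum_k a_{|k|}e^{kw}$. Therefore
\begin{equation}\label{eq:an}
a_n=\frac1{\pi\rho^n}\int_0^{2\pi}h(\log\rho+i\theta)\,e^{-in\theta}\,d\theta,\qquad 1\le\rho<R.
\end{equation}
If $a_n\ne0$, relative errors of size $\epsilon$ in the integrand cause a relative error of at most $\kappa(n,\rho)\epsilon$ in $a_n$, where
\begin{equation}\label{eq:kappa}
\kappa(n,\rho)=\frac{M(\rho)}{|a_n|\rho^n}
\end{equation}
is the condition number denoted by $\kappa^{\mathrm{Ch1}}(n,\rho)$ in \cite{wang2014}.

\section{Relative stability}\label{sec:stability}

\subsection{Convexity of the mean modulus}\label{sec:main}

The following is \cite[Thm.~3.3]{wang2014}, with the last two assertions in strict form.

\begin{theorem}\label{thm:main}
Let $f$ be analytic in $\mathcal D_R$, where $1<R\le\infty$. Then:
\begin{enumerate}
\item $M$ is continuously differentiable on $[1,R)$.
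\item If $f$ is nonconstant, then $M'(\rho)>0$ for $1<\rho<R$.
\item If $f\not\equiv0$, then $\log M(\rho)$ is convex in $\log\rho$, and strictly so if $f$ is nonconstant.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $f$ is nonconstant. Then $h$ has finitely many zeros in each rectangle $|t|\le T<\log R$, $0\le\theta\le2\pi$. In particular $m>0$.

On such a rectangle the difference quotients of $|h(t+i\theta)|$ with respect to $t$ are bounded by $\max|h'|$, and $\partial_t|h|$ exists and is continuous except at the zeros. By bounded convergence, $m'(t)=\frac1\pi\int_0^{2\pi}\partial_t|h(t+i\theta)|\,d\theta$ exists and is continuous on $J$. This is the first assertion.

Now let $I\subset J$ be an open interval such that $h$ has no zero in the strip $\Re w\in I$. The strip is simply connected, so $h=q^2$ there with $q$ analytic. The quotient $q(w+2\pi i)/q(w)$ has square $1$ and hence is a constant $\pm1$. Thus $q$ has period $4\pi i$, and $q(w)=\sum_kc_ke^{kw/2}$. Parseval's identity gives
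\begin{equation}\label{eq:series}
m(t)=\frac1{2\pi}\int_0^{4\pi}|q(t+i\theta)|^2\,d\theta=\sum_{k\in\mathbb Z}p_ke^{kt},\qquad p_k=2|c_k|^2,\quad t\in I.
\end{equation}
At least two of the $p_k$ are positive, for otherwise $h(w)=ce^{kw}$ identically, whereas $h$ is even and nonconstant. Being a convergent Laurent series in $e^t$, the series \eqref{eq:series} can be differentiated termwise, and
\begin{equation}\label{eq:positive}
mm''-(m')^2=\sum_{j<k}(k-j)^2p_jp_k\,e^{(j+k)t}>0,\qquad t\in I.
\end{equation}

So the continuous function $m'/m$ has a positive derivative at all but finitely many points of each compact subinterval of $J$. It is therefore strictly increasing on $J$, which is the third assertion. Since $m$ is even, $m'/m$ vanishes at $0$. It is therefore positive for $t>0$, which is the second.
\end{proof}

Two comments are in order.
\begin{itemize}
\item By \eqref{eq:kappa}, if $a_n\neq0$ then $\kappa(n,\rho)$ is continuously differentiable in $\rho$ and $\log\kappa(n,\rho)$ is convex in $\log\rho$. This is \cite[Cor.~3.4]{wang2014}.
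\item The proof uses only that $h$ is analytic with period $2\pi i$, that $|h|$ is even, and that $h$ is not of the form $ce^{kw}$. For $f\not\equiv0$ it thus applies also to $h(w)=f(\cosh w)\sinh w$, which is the integrand for Chebyshev coefficients of the second kind.
\end{itemize}

\subsection{The optimal radius}\label{sec:radius}

For nonconstant $f$, define
\[
N(\rho)=\frac{\rho M'(\rho)}{M(\rho)}=\frac{m'(\log\rho)}{m(\log\rho)},\qquad \vartheta=\sup_{1\le\rho<R}N(\rho).
\]
We have just seen that $N$ is a continuous increasing bijection from $[1,R)$ onto $[0,\vartheta)$. If $\vartheta<\infty$, integration of $m'/m\le\vartheta$ gives
\begin{equation}\label{eq:growth}
M(\rho)\le M(1)\rho^{\vartheta}.
\end{equation}
The two deductions below follow the pattern of \cite[\S4 and \S8]{bornemann2011}. The first contains \cite[Thm.~3.7]{wang2014}.

\begin{corollary}\label{cor:radius}
Let $f$ be nonconstant and analytic in $\mathcal D_R$, and let $a_n\ne0$.
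\begin{enumerate}
\item If $n<\vartheta$, then $\kappa(n,\cdot)$ has the unique minimizer $\rho^*(n)=N^{-1}(n)$. It decreases strictly on $[1,\rho^*(n)]$ and increases strictly on $[\rho^*(n),R)$.
\item If $n\ge\vartheta$, then $\kappa(n,\cdot)$ decreases strictly on $[1,R)$. If also $R<\infty$, it extends continuously to $[1,R]$ and is smallest at $R$.
\end{enumerate}
\end{corollary}

\begin{proof}
The derivative of $\log\kappa(n,\rho)$ with respect to $\log\rho$ is $N(\rho)-n$. In the second case $\kappa(n,\cdot)$ is positive and decreasing, so it has a finite limit at $R$.
\end{proof}

\begin{corollary}\label{cor:entire}
If $f$ is entire and transcendental, then $\vartheta=\infty$. If in addition $\log M(\rho)\sim\mu\rho^\nu$ as $\rho\to\infty$, with constants $\mu,\nu>0$, then
\[
\rho^*(n)\sim\left(\frac{n}{\mu\nu}\right)^{1/\nu}
\]
as $n\to\infty$ through the indices with $a_n\ne0$.
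\end{corollary}

\begin{proof}
By \eqref{eq:an} we have $|a_k|\le M(\rho)\rho^{-k}$. If $\vartheta$ were finite, letting $\rho\to\infty$ in \eqref{eq:growth} would give $a_k=0$ for all $k>\vartheta$, and $f$ would be a polynomial.

Since $\ell=\log m$ is convex, for each $\delta>0$ we have
\[
\frac{\ell(t)-\ell(t-\delta)}{\delta}\le N(e^t)\le\frac{\ell(t+\delta)-\ell(t)}{\delta}.
\]
After division by $\mu e^{\nu t}$, the outer terms tend to $(1-e^{-\nu\delta})/\delta$ and $(e^{\nu\delta}-1)/\delta$ as $t\to\infty$. Both limits tend to $\nu$ as $\delta\to0$, so $N(\rho)\sim\mu\nu\rho^\nu$. As $\rho^*(n)=N^{-1}(n)\to\infty$, we obtain $n\sim\mu\nu\rho^*(n)^\nu$.
\end{proof}

This contains \cite[Thm.~3.6]{wang2014}. The hypothesis made there, $M(\rho)\sim e^{\mu\rho^\nu}\rho^\varsigma$, implies ours, and replacing $n$ by $n-\varsigma$ does not change the asymptotic relation.

\subsection{Examples}\label{sec:examples}

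\begin{example}
The function $f(x)=e^x$ has no zeros, so one series serves for all radii. In terms of modified Bessel functions, $q(w)=e^{\frac12\cosh w}=\sum_jI_j(\tfrac12)e^{jw}$, and \eqref{eq:series} becomes
\[
M(\rho)=2\sum_{j=-\infty}^{\infty}I_j(\tfrac12)^2\rho^{2j}.
\]
\end{example}

\begin{example}
For $f(x)=x$, the zeros of $h$ lie on the imaginary axis. For $\Re w>0$ we can take $q(w)=2^{-1/2}e^{w/2}(1+e^{-2w})^{1/2}$. This function changes sign under $w\mapsto w+2\pi i$, so the doubled period is needed. We find
\[
M(\rho)=\sum_{j=0}^{\infty}\binom{1/2}{j}^2\rho^{1-4j},\qquad\rho>1.
\]
Since $\binom{1/2}{j}^2\sim1/(4\pi j^3)$, we have $M''(\rho)\to\infty$ as $\rho\to1$. Hence $M$ need not be twice continuously differentiable on $[1,R)$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The mean modulus of a nonconstant analytic function on Bernstein ellipses consists of Laurent series with nonnegative coefficients, joined with matching first derivatives at the ellipses through the zeros. Together with the symmetry of the Joukowski map, this description proves the convexity theorem of \cite{wang2014} in strict form and determines the optimal radius. How small the condition number is at that radius is a separate question. Its answer depends on the function, as the examples in \cite{bornemann2011,wang2014} show.

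\end{document}
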